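# A First-Moment Proof of the Restricted Isometry Property of Principal Component Pursuit with Reduced Linear Measurements

Claude

*Autonomous unpublished manuscript*

In principal component pursuit with reduced linear measurements, a low-rank plus sparse matrix is observed through a random orthogonal projection of small codimension. You, Wan, and Xu proved that this projection nearly preserves the Frobenius norm of the matrix with high probability. We prove their theorem, with the same constants, from one expectation, Markov's inequality, and the Pythagorean theorem. No concentration inequality or incoherence estimate is needed. A separate short argument makes the conclusion uniform over the sparse component, and an example shows that the same hypotheses cannot make it uniform over the low-rank component.

## 1. Introduction

Principal component pursuit splits a data matrix $M$ into a low-rank part $L$ and a sparse part $S$ by convex optimization [1]. In image alignment and rectification, one sees only the projection $\mathscr P_QM$ onto a subspace $Q$ of small codimension. Ganesh et al. [2] showed that the splitting is still exact in this setting. Strongly convex versions were studied by Zhang et al. [3] and, for reduced measurements, by You and Wan [4]. In the latter case the penalty parameter depends on the unobserved quantity $\|M\|_F$. You, Wan, and Xu [5, Theorem 4] removed this obstacle by proving a restricted isometry property (RIP): $\|\mathscr P_QM\|_F$ is close to $\|M\|_F$ with high probability.

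Their proof treats the two components separately. For $S$ it uses Bernstein's inequality and an entrywise bound from [2]. For $L$ it uses two chi-squared tail bounds. To recombine the components, it uses the estimate from [1] on the angle between a random support and the tangent space at $L$.

We know of no other published proof of this theorem, but several results are close to it. Ganesh et al. [2, Lemmas 7 and 8] bound related angles through the extreme singular values of Gaussian matrices. Tanner and Vary [6] prove a uniform RIP for low-rank plus sparse matrices, under different hypotheses, by concentration and covering numbers. The shortest existing route we know is to apply the Johnson–Lindenstrauss tail bound to the single vector $M$. The elementary proof of that bound by Dasgupta and Gupta [7, Lemma 2.2] passes to Gaussian variables, computes a moment generating function, and optimizes a Chernoff bound.

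This paper shows that the theorem needs no such tail bound. The classical formula for the mean squared length of a random projection, which is only the starting point of [7], already suffices.

### 1.1. Contents and Notations

Matrices are real and of size $m\times n$, with $2\le n\le m$, and we put $N=mn$. The inner product is $\langle X,Y\rangle=\operatorname{trace}(X^TY)$, with norm $\|X\|_F$. We write $\|X\|_\infty$ for the largest absolute entry, $\|X\|_0$ for the number of nonzero entries, and $\mathscr P_W$ for the orthogonal projection onto a subspace $W$. Logarithms are natural.

The notation $\operatorname{supp}(S)\sim\operatorname{Ber}(\rho)$ means that the positions enter the support independently, each with probability $\rho$. As in [2], a matrix of rank $r$ with reduced singular value decomposition $U\Sigma V^T=\sum_{l=1}^r\sigma_lu_lv_l^T$ is $\mu$-incoherent if

$$\max_i\|U^Te_i\|^2\le\frac{\mu r}{m},\qquad \max_j\|V^Te_j\|^2\le\frac{\mu r}{n},\qquad \|UV^T\|_\infty\le\sqrt{\frac{\mu r}{mn}}. \tag{1}$$

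### 1.2. Basic Problem and Main Result

The program in question is

$$\text{minimize }\ \|L\|_*+\lambda\|S\|_1+\frac{1}{2\tau}\|L\|_F^2+\frac1{2\tau}\|S\|_F^2\quad\text{subject to }\ \mathscr P_Q(L+S)=\mathscr P_QM, \tag{2}$$

where $\|\cdot\|_*$ is the nuclear norm and $\|\cdot\|_1$ is the entrywise $\ell_1$ norm.

We use the random subspace model of [2, 5]. The complement $Q^\perp$ is a Haar distributed subspace of dimension $p\ge1$, drawn independently of the data. It has an orthonormal basis $G_1,\dots,G_p$ in which each $G_k$ is uniform on the unit sphere of $\mathbb R^{m\times n}$. The recovery conditions of [2] are that $L$ is $\mu$-incoherent of rank $r$, that $\operatorname{supp}(S)\sim\operatorname{Ber}(\rho)$, and that

$$r<\frac{C_rn}{\mu\log^2m},\qquad p<C_pn,\qquad \rho<\rho_0, \tag{3}$$

for positive constants $C_r,C_p,\rho_0$. We take $0<\delta<1$ throughout, since (5) below is trivial for $\delta\ge1$.

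The main result is [5, Theorem 4], with the probability made explicit.

**Theorem 1.** *Let $M=L+S$ satisfy the recovery conditions, and suppose that*

$$\rho\le\frac{\delta^2}{1600\,p\log(mnp)},\qquad r\le\frac{mn\delta^2}{300\,p}-\frac53\log n. \tag{4}$$

*Then, with probability at least $1-\dfrac{p}{mn\delta}\ge1-\sqrt{\dfrac{C_p}{300\,m}}$,*

$$(1-\delta)\|M\|_F\le\|\mathscr P_QM\|_F\le(1+\delta)\|M\|_F. \tag{5}$$

*Remark 2.* In [2], "high probability" means a failure probability of at most $\beta(C_p)m^{-c}$, and Theorem 1 has this form with $c=1/2$. In [5], $C_p$ is a numerical constant and the prefactor is omitted. That form also holds for every $m$. Our bound is at most $m^{-1/4}$ when $m\ge C_p^2$. When $m<C_p^2$, it is at most $1/300$ by (7) below, and $1/300\le m^{-c}$ for any $c>0$ with $C_p^{2c}\le300$. For comparison, the proof in [5] incurs a failure term $n^{-3/8}$ in its equation (12).

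The application to (2) is unchanged. When (5) holds, the observable condition $\tau\ge8\sqrt{15}\,\|\mathscr P_QM\|_F/(3(1-\delta)\lambda)$ implies the condition $\tau\ge8\sqrt{15}\,\|M\|_F/(3\lambda)$ of the recovery result quoted as [5, Lemma 3]. This is how [5, Theorem 5] follows. That recovery result plays no part in our proofs.

The argument in [5] fixes the singular vectors of $L$ before drawing $Q$, as its equation (33) requires. It would, however, allow $S$ and the singular values of $L$ to depend on $Q$. The next result shows that this extra freedom also has a short proof.

**Theorem 3.** *Assume (3) and (4), fix the singular vectors $u_l,v_l$ of $L$, and put*

$$K=\frac{N\delta}{p},\qquad s=\frac{K}{20\log N}.$$

*With probability at least $1-e^{-K/6}$, inequality (5) holds simultaneously for all matrices*

$$M=\sum_{l=1}^r\sigma_lu_lv_l^T+S,\qquad \sigma_1,\dots,\sigma_r\in\mathbb R,\quad \|S\|_0\le s.$$

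*Moreover, a $\operatorname{Ber}(\rho)$ support has at most $s$ elements with probability at least $1-e^{-s/2}$.*

By (8) below, $K\ge\sqrt{300m/C_p}$, so both failure probabilities decay faster than every power of $m$.

The name RIP may suggest that one $Q$ should also work for all admissible $L$ at once. Under hypotheses (3) and (4), which allow $\delta$ to decrease with $n$, that reading is false.

**Proposition 4.** *Let $r\to\infty$ through powers of $2$, and put $m=n=r^4$, $p=1$, $\mu=4r$, $\rho=n^{-3}$, and $\delta=30\sqrt r/n$. Then (3) and (4) hold for large $r$. Nevertheless, with probability tending to $1$, there is a $\mu$-incoherent matrix $L$ of rank $r$, depending on $Q$, such that $M=L+S$ violates (5).*

### 1.3. Contributions and Organization

The simplification rests on two observations. First, the law of $Q$ treats all directions alike, so there is no reason to split $M$ into $L$ and $S$.

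Second, $\mathscr P_QM$ and $\mathscr P_{Q^\perp}M$ are orthogonal. The triangle inequality used in [5] requires $\|\mathscr P_{Q^\perp}M\|_F^2\le\delta^2\|M\|_F^2$. At that threshold, Markov's inequality and (4) give a failure probability that is in general only of order $1/\log n$. The Pythagorean theorem relaxes the threshold from $\delta^2$ to $\delta$, and Markov's inequality then gives a power of $m$.

Section 2 contains the entire proof of Theorem 1. Section 3 proves the two complements, which are not needed for Theorem 1. Section 4 concludes.

## 2. The Proof of Theorem 1

Condition on $M$. The case $M=0$ is trivial, so assume by scaling that $\|M\|_F=1$.

The $N$ entries of $G_k$ are identically distributed and their squares sum to $1$, so each has second moment $1/N$. Changing the sign of one entry preserves the law of $G_k$, so products of distinct entries have mean zero. Hence $\mathbb E\langle G_k,M\rangle^2=1/N$, and

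$$\mathbb E\|\mathscr P_{Q^\perp}M\|_F^2=\sum_{k=1}^p\mathbb E\langle G_k,M\rangle^2=\frac pN .$$

By Markov's inequality, $\|\mathscr P_{Q^\perp}M\|_F^2\le\delta$ with probability at least $1-p/(N\delta)$. On this event,

$$1\ \ge\ \|\mathscr P_QM\|_F^2=1-\|\mathscr P_{Q^\perp}M\|_F^2\ \ge\ 1-\delta\ \ge\ (1-\delta)^2, \tag{6}$$

which gives (5). Finally, since $r\ge0$ and $n\ge2$, the rank condition in (4) implies

$$\delta^2\ge\frac{500\,p\log n}{N}\ge\frac{300\,p}{N}. \tag{7}$$

Together with $p<C_pn$, this yields

$$\frac{p}{N\delta}\le\sqrt{\frac{p}{300\,N}}\le\sqrt{\frac{C_p}{300\,m}}. \tag{8}$$

This completes the proof. $\square$

## 3. The Proofs of Theorem 3 and Proposition 4

### 3.1. Bounding the Behavior of $\|\mathscr P_{Q^\perp}M\|_F$ for All Sparse Components

We use two standard devices. One is to compare a uniform unit vector with a Gaussian vector by Jensen's inequality; Tropp [8] gives a general comparison principle of this kind. The other is to control a whole subspace through a Frobenius norm instead of a net, as in the theory of subspace embeddings [9].

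**Lemma 5.** *Let $g$ be uniform on the unit sphere of $\mathbb R^D$, and let $W$ be a fixed subspace of dimension $d$. Then*

$$\mathbb E\exp\left(\tfrac D4\|\mathscr P_Wg\|^2\right)\le2^{d/2}.$$

*Proof.* Write a standard Gaussian vector as $z=Rg$, where $R=\|z\|$ is independent of $g$ and $\mathbb ER^2=D$. By Jensen's inequality in the variable $R^2$, the left side is at most $\mathbb E\exp(\|\mathscr P_Wz\|^2/4)$. This equals $(\mathbb Ee^{\xi^2/4})^d=2^{d/2}$, where $\xi$ is standard normal. $\square$

*Proof of Theorem 3.* Fix a set of $\lfloor s\rfloor$ positions. Let $W$ be spanned by the matrices $u_lv_l^T$ together with the matrices supported on these positions. By (4) and $\log N>1$,

$$\dim W\le r+s\le\frac K{300}+\frac K{20}\le\frac K{15}.$$

Put $X=\sum_{k=1}^p\|\mathscr P_WG_k\|_F^2$. For every $M\in W$, the Cauchy–Schwarz inequality gives

$$\|\mathscr P_{Q^\perp}M\|_F^2=\sum_{k=1}^p\langle\mathscr P_WG_k,M\rangle^2\le X\|M\|_F^2.$$

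By (6), inequality (5) therefore holds on all of $W$ whenever $X\le\delta$. Convexity of the exponential and Lemma 5 give

$$\mathbb E\exp\left(\frac{NX}{4p}\right)\le\frac1p\sum_{k=1}^p\mathbb E\exp\left(\frac N4\|\mathscr P_WG_k\|_F^2\right)\le e^{K/30}.$$

Thus $\mathbb P\{X>\delta\}\le e^{K/30-K/4}$ by Markov's inequality. There are at most $N^s=e^{K/20}$ choices of the positions. Since $\frac1{20}+\frac1{30}-\frac14=-\frac16$, a union bound proves the first assertion.

For the second assertion, (4) gives $\rho N\le s/80$. Hence, if $\operatorname{supp}(S)\sim\operatorname{Ber}(\rho)$,

$$\mathbb P\{\|S\|_0>s\}\le2^{-s}\,\mathbb E\,2^{\|S\|_0}=2^{-s}(1+\rho)^N\le2^{-s}e^{s/80}\le e^{-s/2}.\qquad\square$$

### 3.2. The Behavior of $\|\mathscr P_{Q^\perp}L\|_F$ When $L$ Depends on $Q$

*Proof of Proposition 4.* Here $N\delta^2/(300p)=3r$, $n/\mu=r^3/4$, and $\log n=4\log r$. So (3) and (4) hold for large $r$. Also, $S=0$ with probability at least $1-\rho N=1-1/n$.

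Write $G=G_1$. Let $h_1,\dots,h_n$ be an orthonormal basis of $\mathbb R^n$ with entries $\pm n^{-1/2}$. Such a Hadamard basis exists because $n$ is a power of $2$. Let $Y$ have as its columns the $r$ vectors $h_j$ with the largest values of $\|Gh_j\|$, and put $L=GYY^T$. Since $\sum_j\|Gh_j\|^2=1$, we have $\langle G,L\rangle=\|L\|_F^2\ge r/n$. For $r>3600$ we have $r/n>2\delta$, and therefore

$$\|\mathscr P_QL\|_F^2=\|L\|_F^2-\langle G,L\rangle^2\le\left(1-\frac rn\right)\|L\|_F^2<(1-\delta)^2\|L\|_F^2.$$

It remains to check the rank and incoherence of $L=U\Sigma V^T$. Almost surely $G$ is invertible, so $L$ has rank $r$ and $VV^T=YY^T$. Hence $\|V^Te_j\|^2=r/n$ for every $j$.

Multiplying $G$ on the left by a fixed orthogonal matrix changes neither its law nor $Y$. The column space of $L$ is therefore Haar distributed. Consequently, $\|U^Te_i\|$ has the law of the length of the projection of a uniform unit vector onto a fixed $r$-dimensional subspace. Lemma 5 and Markov's inequality give

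$$\mathbb P\left\{\max_i\|U^Te_i\|^2>\frac{4r}n\right\}\le n\,2^{r/2}e^{-r}\longrightarrow0.$$

Outside this event, the Cauchy–Schwarz inequality gives $\|UV^T\|_\infty\le2r/n=\sqrt{\mu r}/n$, and all three conditions in (1) hold. $\square$

## 4. Conclusion

The restricted isometry theorem of [5] follows from the fact that a random subspace of dimension $p$ captures, on average, a fraction $p/(mn)$ of the squared norm of a matrix. Of its hypotheses, the proof uses only $p<C_pn$ and the consequence (7) of the rank condition. In fact, for any matrix $M$ independent of $Q$, inequality (5) fails with probability at most $p/(mn\delta)$. For fixed $\delta$, the penalty parameter in (2) can therefore be chosen from the observed data without adding (4) to the recovery conditions.
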